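\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Adherence bandits with unreliable resets:\\
Whittle indexability via a lattice of policies, and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni\~no-Mora and Pellitero Garc\'ia proved discounted threshold-indexability
for a treatment-adherence bandit with two latent states, constant parameters,
and outreach that always succeeds. We remove all three restrictions, for every
discount factor. Adherence may have any number of levels, with monotone
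dynamics that vary randomly over time. Outreach may fail without the provider
knowing, its outcomes may have any joint law, and feedback on them may be
noisy. The number of attempts in any time window may be bounded above and
below. The Whittle index is a max--min of marginal productivity ratios. Without
observations, it is computable by minimum cuts, and in the time-homogeneous
case it has a closed form at beliefs produced by balanced schedules. We also
prove a converse: for discount factors above $(\sqrt5-1)/2$, an intervention
matrix guarantees indexability throughout this class if and only if it resets
to the best level with a fixed probability and otherwise does nothing.
Indexability persists under totally positive adherence monitoring when outreach
outcomes are confirmed, and can fail when they are hidden.
\end{abstract}

\section{Introduction}\label{s:intro}

A health service that can contact only a few patients per period must decide
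whose adherence to support first. \citet{nmpg26} formulate this as a
\emph{restless multi-armed bandit problem} (RMABP). Each patient is a hidden
two-state Markov chain with constant parameters, and every contact restores
adherence. Their main result, Theorem~2, shows that the discounted model is
\emph{threshold-indexable}: threshold policies are optimal for a single
patient, and the index of \citet{whittle88} exists and equals the
\emph{marginal productivity} (MP) index.

In practice adherence comes in degrees and lapse rates change. A reminder may
be ignored without the provider finding out, repeated reminders lose effect,
and protocols regulate the frequency of contact. With these features the state
is no longer a real number, so the real-state partial conservation law (PCL)
theorem of \citet{nm20}, used in that paper, does not apply. Moreover, when
failures are hidden, an intervention no longer restarts the belief process.

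We prove indexability with all these features present at once. We describe a
policy by its cumulative number of attempts. Policies then form a lattice, on
which reward is supermodular and discounted work is linear and increasing.
These properties give indexability without solving the dynamic program.

\paragraph{Contributions}
We obtain: (i) indexability, monotonicity of the index, and a max--min index
formula for a general unreliable-reset model (Theorem~\ref{th:main});
(ii) threshold-indexability for multilevel models, with hidden outcomes or with
monitoring (Corollaries~\ref{co:hidden} and~\ref{co:monitor}), which contains
Theorem~2 of \citet{nmpg26}; (iii) a minimum-cut algorithm for the index and a
closed form at balanced beliefs (Propositions~\ref{pr:cut}
and~\ref{pr:closed}); and (iv) an exact characterization of the interventions
that guarantee indexability (Theorem~\ref{th:converse}), with examples showing
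that our monotonicity and information assumptions cannot be dropped.

\subsection{Related work: restart bandits and multimodularity}

The closest indexability results concern time-homogeneous restarts.
\citet{am19,am22} treat fully and partially observed multistate arms in which
activation is certain to restart the process. In that setting indexability
holds even without monotonicity. Unreliable resets with general nondecreasing
age costs are treated by \citet{tm19} and \citet{nm26a}, with independent
outcomes and an observed age. \citet{ds19} prove threshold-indexability for
scalar Kalman filters, where activation does not restart the state, and
\citet{nm26b} extends the PCL framework for real states. For a different
multilevel model, with state-revealing activation, \citet{kmk26} give
sufficient conditions for threshold optimality and leave indexability open.
Window constraints are studied by \citet{lv22} and by \citet{mp25}, who report
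knowing no indexable class that contains their window-constrained arms.

Our tools are classical. Multimodular costs and the optimality of balanced
schedules go back to \citet{hajek85}; see \citet{agh00}, and \citet{gy94} for
monotone control through event counts. Multimodularity becomes a form of
submodularity in cumulative coordinates \citep{murota05}. Our exchange step is
the comparative-statics argument of \citet{topkis78}, and the description of
policies by multiparameter filtrations follows \citet{mandelbaum86}. What we
add is their combination into an indexability proof for adaptive policies, and
the converse.

Sections~\ref{s:model} and~\ref{s:index} set up the problem.
Section~\ref{s:verif} proves a verification theorem, whose conditions are
checked in Section~\ref{s:check}. Section~\ref{s:eval} evaluates the index,
Section~\ref{s:converse} gives the converse, and Section~\ref{s:concl}
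concludes. Three longer proofs are in the appendices.

\section{Model description and RMABP formulation}\label{s:model}

There are $N$ independent patients, of whom at most $M$ can receive an outreach
attempt in each period $t=0,1,\ldots$. The goal is to minimize total expected
loss and cost, discounted by $\beta\in(0,1)$. We describe one patient. Let
$A_t\in\{0,1\}$ indicate an attempt in period $t$, and put
\[
S_{-1}\triangleq0,\qquad S_t\triangleq A_0+\cdots+A_t .
\]
The following data are defined on one probability space. They do not depend on
the decisions, and \emph{their joint law is arbitrary}.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item \emph{Outcomes} $\xi_1,\xi_2,\ldots\in\{0,1\}$. The $k$th attempt
succeeds iff $\xi_k=1$. Let $\sigma_t$ be the last period $s\leqslant t$ with a
success, or $-1$ if there is none.
\item \emph{Losses} $\ell_t(s)$, $-1\leqslant s\leqslant t$, and uniformly
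bounded real \emph{costs} $c_t$. Period $t$ contributes
$\ell_t(\sigma_t)+c_tA_t$. A more recent success is never worse: for some
constant $\bar\ell$,
\begin{equation}\label{eq:mono}
\bar\ell\geqslant\ell_t(-1)\geqslant\ell_t(0)\geqslant\cdots
\geqslant\ell_t(t)\geqslant0 .
\end{equation}
\item \emph{Contact rules}, given by possibly vacuous bounds that must hold
almost surely:
\begin{equation}\label{eq:rules}
\underline b_{s,t}\leqslant S_t-S_{s-1}\leqslant\overline b_{s,t},
\qquad 0\leqslant s\leqslant t .
\end{equation}
\item \emph{Information} $\sigma$-fields $\cF_{t,k}$, $t,k\geqslant0$,
nondecreasing in both indices, each generated by a countable partition. At the
start of period $t$, after $k$ attempts, the controller knows its past actions
and the cell of $\cF_{t,k}$ that has occurred.
\end{enumerate}
A \emph{policy} chooses $A_t$ as a function of this knowledge. It is
\emph{feasible} if it satisfies \eqref{eq:rules}. Independent randomization
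brings no gain, as conditioning on the random seed shows.

\begin{remark}[Scope]
The index $t$ in $\cF_{t,k}$ carries observations of an exogenous environment.
The index $k$ carries feedback on the first $k$ attempts, which may be perfect,
noisy, or absent. Decreasing success probabilities model fatigue, and
exchangeable outcomes model an unknown responsiveness that is learned over
time. The rules cover finite horizons, random availability, individual budgets,
minimum spacing, and minimum contact frequency. Besides \eqref{eq:mono}, the
substantive restriction is that outcomes and information depend on the number
of attempts and not on their dates.
\end{remark}

\section{Indexability and Whittle index}\label{s:index}

Whittle's relaxation replaces the capacity constraint by a price
$\lambda\in\mathbb R$ per attempt, which separates the patients. We identify a
policy with its count process $S=(S_t)$ and define its reward and work metrics
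\[
F(S)\triangleq-\Ex\sum_{t\geqslant0}\beta^t\{\ell_t(\sigma_t)+c_tA_t\},
\qquad
G(S)\triangleq\Ex\sum_{t\geqslant0}\beta^tA_t .
\]
The \emph{$\lambda$-price problem} maximizes $F-\lambda G$ over the set $\Pi$
of feasible policies.

A \emph{state} in period $t$ consists of past actions, with total $k$ say, and
a cell of $\cF_{t,k}$ of positive probability, from which a feasible
continuation exists. An action is \emph{optimal} there if it begins an optimal
continuation. The patient is \emph{indexable} if every state has a value
$w\in[-\infty,\infty]$, its \emph{Whittle index}, such that action $1$ is
optimal iff $\lambda\leqslant w$ and action $0$ is optimal iff
$\lambda\geqslant w$. For models with ordered beliefs, we say
\emph{threshold-indexable} if also $w$ is nondecreasing in the belief, so that
the active region $\{w>\lambda\}$ is an upper set.

\begin{lemma}\label{le:shift}
The continuation problem at any state is an instance of
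\textup{(D1)--(D4)} with $\cF_{0,0}$ trivial.
\end{lemma}
\begin{proof}
Condition on the cell. The given past actions and $\xi_1,\ldots,\xi_k$
determine the random variable $\sigma_{t-1}\leqslant t-1$, where
$\sigma_{-1}=-1$. Put $\xi'_i=\xi_{k+i}$, $c'_u=c_{t+u}$,
$\cF'_{u,i}=\cF_{t+u,k+i}$, and
\[
\ell'_u(-1)=\ell_{t+u}(\sigma_{t-1}),\qquad
\ell'_u(s)=\ell_{t+u}(t+s),\quad 0\leqslant s\leqslant u .
\]
These losses satisfy \eqref{eq:mono}. Rules on completed windows already hold.
A rule on an unfinished window that began before $t$ becomes, after subtracting
past attempts, a rule on a window beginning at the new time zero.
\end{proof}

It therefore suffices to study period $0$ with $\cF_{0,0}$ trivial. Let
$\Pi^a\triangleq\{S\in\Pi:S_0=a\}$. When both classes are nonempty, write
\[
L^a(\lambda)\triangleq\sup_{S\in\Pi^a}\{F(S)-\lambda G(S)\},\qquad
d(\lambda)\triangleq L^1(\lambda)-L^0(\lambda).
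\]

\section{Lattice-based verification theorem}\label{s:verif}

Order count processes pathwise, and let $\vee$ and $\wedge$ denote the pathwise
maximum and minimum. Interchanging sums gives
$G(S)=(1-\beta)\Ex\sum_t\beta^tS_t$. Hence
\begin{gather}
G(S\vee S')+G(S\wedge S')=G(S)+G(S'),\label{eq:modular}\\
G(S)-G(S')\geqslant1-\beta
\quad\text{if } S\in\Pi^1,\ S'\in\Pi^0,\ S'\leqslant S.\label{eq:work}
\end{gather}
For pairs as in \eqref{eq:work}, define the MP ratio
\[
m(S,S')\triangleq\frac{F(S)-F(S')}{G(S)-G(S')}.
\]
We use three conditions.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item $\Pi$ is closed under $\vee$ and $\wedge$.
\item $F(S\vee S')+F(S\wedge S')\geqslant F(S)+F(S')$ for all $S,S'\in\Pi$.
\item For every $\lambda$, $F-\lambda G$ attains its maximum on each nonempty
$\Pi^a$.
\end{enumerate}

\begin{theorem}\label{th:verif}
Assume \textup{(L1)--(L3)}, with $\Pi^0$ and $\Pi^1$ nonempty.
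\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\lambda<\lambda'$,
$d(\lambda)-d(\lambda')\geqslant(1-\beta)(\lambda'-\lambda)$.
\item The function $d$ has a unique zero, namely
\begin{equation}\label{eq:maxmin}
w=\max_{S\in\Pi^1}\ \inf_{S'\in\Pi^0,\ S'\leqslant S}\ m(S,S').
\end{equation}
\item Let $\tilde F$ be another reward metric on $\Pi$ satisfying
\textup{(L2)--(L3)}, with corresponding zero $\tilde w$, and let
$E=\tilde F-F$. Then $|\tilde w-w|\leqslant(\sup E-\inf E)/(1-\beta)$. If $E$
is nondecreasing, then $\tilde w\geqslant w$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $S$ attain $L^1(\lambda')$ and let $S'$ attain $L^0(\lambda)$. Then
$S\vee S'\in\Pi^1$ and $S\wedge S'\in\Pi^0$. By (L2) and \eqref{eq:modular},
\begin{align*}
L^1(\lambda)+L^0(\lambda')
&\geqslant F(S\vee S')-\lambda G(S\vee S')
          +F(S\wedge S')-\lambda'G(S\wedge S')\\
&\geqslant L^1(\lambda')+L^0(\lambda)
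          +(\lambda'-\lambda)\{G(S)-G(S\wedge S')\}.
\end{align*}
Now apply \eqref{eq:work}.

(b) Since $0\leqslant G\leqslant1/(1-\beta)$, the function $d$ is continuous,
so by (a) it has a unique zero $w$. Put $\mathcal L=F-wG$. Both classes contain
a maximizer of $\mathcal L$ over $\Pi$, say $S^1\in\Pi^1$ and $S^0\in\Pi^0$.
Optimality of $S^1$ gives $m(S^1,S')\geqslant w$ for every $S'\leqslant S^1$ in
$\Pi^0$. For any $S\in\Pi^1$,
\[
\mathcal L(S\wedge S^0)\geqslant
\mathcal L(S)+\mathcal L(S^0)-\mathcal L(S\vee S^0)\geqslant\mathcal L(S),
\]
so $m(S,S\wedge S^0)\leqslant w$. This proves \eqref{eq:maxmin}.

(c) Replacing $F$ by $\tilde F$ adds $\{E(S)-E(S')\}/\{G(S)-G(S')\}$ to each
ratio in \eqref{eq:maxmin}. Both claims follow from \eqref{eq:work}.
\end{proof}

\section{Verification of the lattice conditions}\label{s:check}

\subsection{Count processes and conditions (L1) and (L3)}

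Two policies generally hold different information at the same time, so we must
check that their pathwise maximum and minimum can be implemented.

\begin{lemma}[L1 and L3]\label{le:lattice}
A process $S$ with $S_{-1}=0$ and increments in $\{0,1\}$ is generated by a
policy iff
\begin{equation}\label{eq:adapt}
\{S_t\leqslant k\}\in\cF_{t,k}\qquad\text{for all }t,k\geqslant0 .
\end{equation}
Conditions \textup{(L1)} and \textup{(L3)} hold.
\end{lemma}

\begin{proof}
Under a policy, induction on $t$ shows that the event
$\{A_0=a_0,\ldots,A_t=a_t\}$ lies in $\cF_{t,j}$, where
$j=a_0+\cdots+a_{t-1}$. The event $\{S_t\leqslant k\}$ is a union of such
events with $j\leqslant k$, which gives \eqref{eq:adapt}. Conversely, under
\eqref{eq:adapt}, $S$ is generated by the policy that, after $k$ attempts, is
passive in period $t$ exactly on the event $\{S_t\leqslant k\}$.

The events in \eqref{eq:adapt} for $S\vee S'$ and $S\wedge S'$ are the
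intersection and union of those for $S$ and $S'$. Also, the inequalities
\[
S_{s-1}+\underline b\leqslant S_t\leqslant S_{s-1}+\overline b,\qquad
S'_{s-1}+\underline b\leqslant S'_t\leqslant S'_{s-1}+\overline b
\]
are inherited by the maximum and the minimum. This covers both
\eqref{eq:rules} and the increment constraint, and proves (L1).

A policy is determined by countably many binary values, namely the indicators
of $\{S_t\leqslant k\}$ on the cells of $\cF_{t,k}$. By a diagonal argument, a
maximizing sequence in $\Pi^a$ has a subsequence along which each value is
eventually constant. The limit has increments in $\{0,1\}$ and satisfies
\eqref{eq:adapt}. It satisfies \eqref{eq:rules} outside a countable union of
null sets. Dominated convergence applies to $F$ and $G$, which proves (L3).
\end{proof}

\subsection{A cut representation of the loss and condition (L2)}

Let $\tau_0=0$, and let $\tau_n$ be the position of the $n$th one in
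$\xi_1,\xi_2,\ldots$, or $\infty$ if there is none. Put
\[
y_{t,k}\triangleq1\{S_t\geqslant k\},\qquad
\mu_{s,t}\triangleq\ell_t(s-1)-\ell_t(s)\geqslant0 .
\]

\begin{lemma}[L2]\label{le:cut}
On every sample path,
\begin{equation}\label{eq:cut}
\ell_t(\sigma_t)=\ell_t(t)+\sum_{s=0}^t\mu_{s,t}
\sum_{n\geqslant0}y_{s-1,\tau_n}\bigl(1-y_{t,\tau_{n+1}}\bigr).
\end{equation}
Consequently \textup{(L2)} holds.
\end{lemma}

\begin{proof}
Telescoping gives
$\ell_t(\sigma_t)=\ell_t(t)+\sum_{s=0}^t\mu_{s,t}1\{\sigma_t<s\}$. We have
$\sigma_t<s$ iff attempts $S_{s-1}+1,\ldots,S_t$ all fail. This holds iff
$\tau_n\leqslant S_{s-1}$ and $S_t<\tau_{n+1}$ for some $n$, which is then
unique. This proves \eqref{eq:cut}.

Fix the data. Each map $S\mapsto y_{t,k}$ preserves $\vee$ and $\wedge$. The
function $y(1-y')$ is submodular on $\{0,1\}^2$: its values on the only
incomparable pair sum to $1$, and it vanishes at $(0,0)$ and $(1,1)$. Hence
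\eqref{eq:cut} is submodular in $S$. The term $c_t(S_t-S_{t-1})$ is linear.
Discounting, summing, and taking expectations gives (L2).
\end{proof}

\subsection{Indexability}

\begin{theorem}\label{th:main}
For every $\beta\in(0,1)$, the model \textup{(D1)--(D4)} is indexable. At each
state where both actions are feasible:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the Whittle index is finite and is given by \eqref{eq:maxmin}, and the
advantage $d$ of activation decreases in $\lambda$ at rate at least $1-\beta$;
\item the index does not decrease if the no-success losses $\ell_t(-1)$ of the
continuation problem are raised, with all other data fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
Reduce to period $0$ by Lemma~\ref{le:shift}. Lemmas~\ref{le:lattice}
and~\ref{le:cut} give (L1)--(L3). If only action $1$ is feasible, take
$w=\infty$, and if only action $0$ is, take $w=-\infty$. Otherwise
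Theorem~\ref{th:verif}(a),(b) gives indexability and part (a). Raising
$\ell_t(-1)$ to $\tilde\ell_t(-1)$ changes the reward by
\begin{equation}\label{eq:change}
E(S)=-\Ex\sum_{t\geqslant0}\beta^t
\{\tilde\ell_t(-1)-\ell_t(-1)\}\,1\{S_t<\tau_1\},
\end{equation}
which is nondecreasing in $S$. Theorem~\ref{th:verif}(c) gives part (b).
\end{proof}

\subsection{Multilevel adherence and threshold-indexability}

In the \emph{multilevel model} the patient has a latent level in
$\{0,\ldots,K\}$, where $0$ is best. Beliefs are row vectors, and $e_0$ is the
point mass at $0$. The initial law is $x$. In period $t$, a successful attempt
first sets the level to $0$. A loss $\gamma_t(i)\in[0,\bar\ell]$, nondecreasing
in the current level $i$, is then incurred. Finally the level moves according
to a stochastic matrix $P_t$. We assume that $P_t$ is \emph{monotone}, meaning
that it maps nondecreasing column vectors to nondecreasing column vectors.

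Outcomes, costs, rules, and information are as in Section~\ref{s:model}. The
parameters $x,P_t,\gamma_t$ are part of the data and may be random. The
description above holds conditionally on all the data, and the level itself is
not observed.

\begin{corollary}[Hidden outcomes]\label{co:hidden}
The multilevel model is indexable. Where finite, the index $w(x)$ at a
deterministic initial belief $x$ is continuous in $x$ and nondecreasing for
first-order stochastic dominance.
\end{corollary}

\begin{proof}
Put $v_{s,t}=P_s\cdots P_{t-1}\gamma_t$, with $v_{t,t}=\gamma_t$. These vectors
are nondecreasing. The expected losses given the data are
$\ell_t(s)=e_0v_{s,t}$ for $s\geqslant0$, and $\ell_t(-1)=xv_{0,t}$. For
$s\geqslant0$, $\ell_t(s-1)$ is an average of the entries of $v_{s,t}$, while
$\ell_t(s)$ is its smallest entry. So \eqref{eq:mono} holds and
Theorem~\ref{th:main} applies. A stochastically larger $x$ raises every
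$\ell_t(-1)$, which gives monotonicity. Continuity follows from
Theorem~\ref{th:verif}(c) and \eqref{eq:change}, which is valid for changes of
either sign.
\end{proof}

The \emph{time-homogeneous model} has fixed $P$ and $\gamma$, independent
outcomes with success probability $\theta\in(0,1]$, and no costs, rules, or
observations. Its belief moves to $xP$ under passivity and to
$\{\theta e_0+(1-\theta)x\}P$ under activation. By
Corollary~\ref{co:hidden}, it is threshold-indexable on the whole simplex.

\begin{remark}[The two-state model]
Take $K=1$, $\theta=1$, $\gamma=(0,r)^\top$, $P(0,1)=p$, and $P(1,0)=q$. This
is the model of \citet{nmpg26} with the state labels exchanged, and $P$ is
monotone iff $\rho=1-p-q\geqslant0$. Identify a belief with the probability $x$
of nonadherence. Since $w$ is nondecreasing, the policy that activates above
$x$ is optimal at price $w(x)$. Indifference at $x$ then reads
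$f(x,x)=w(x)g(x,x)$, where $f$ and $g$ are their marginal reward and work
metrics, and $g\geqslant1-\beta$ by their Lemma~1. Thus $w$ is their MP index,
and we recover their Theorem~2.
\end{remark}

We next allow readings of the level. Their law depends on the dates of earlier
attempts, so (D4) does not cover them directly. In the \emph{monitored model},
after the transition in period $t$ the controller receives a signal $o$ from a
finite ordered set, with probability $O_t(i,o)$ when the new level is $i$. A
matrix is TP2 if all its $2\times2$ minors are nonnegative. The
likelihood-ratio order $x\preceq x'$ means that $x_ix'_j\geqslant x_jx'_i$
whenever $i<j$.

\begin{corollary}[Monitoring with confirmed outcomes]\label{co:monitor}
Let $x$ be deterministic, let $P_t$ and $O_t$ be TP2 and
$\cF_{t+1,0}$-measurable, and let each $\xi_k$ be $\cF_{0,k}$-measurable. Then
the monitored model is indexable, and its index is nondecreasing in $x$ for
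$\preceq$.
\end{corollary}

The proof is in Appendix~\ref{a:monitor}.

\section{Evaluation of the Whittle index}\label{s:eval}

\subsection{Computation by minimum cuts}

With hidden failures, up to $2^T$ beliefs are reachable in $T$ periods.
Representation \eqref{eq:cut} avoids enumerating them, through a layered graph
of the kind used by \citet{ishikawa03}.

\begin{proposition}\label{pr:cut}
Consider the multilevel model with deterministic $x,P_t,\gamma_t$, i.i.d.\
outcomes, and no costs, rules, or observations. Let
$H=\bar\ell/(1-\beta)^2$, $0<\varepsilon<H$, and
$T=\lceil\ln(2H/\varepsilon)/(1-\beta)\rceil$. After $O(T^2K^2+T^4)$
arithmetic operations, the index can be found to within $\varepsilon$ by
$\lceil\log_2(2H/\varepsilon)\rceil$ minimum-cut computations on $O(T^2)$
vertices.
\end{proposition}

The proof is in Appendix~\ref{a:eval}.

\subsection{Closed form at balanced beliefs}

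In the time-homogeneous model, put $\kappa=1-\theta$ and
$\varphi(n)=e_0P^n\gamma$, with the convention $0^0=1$. For $\alpha\in(0,1)$,
let
\[
x_\alpha\triangleq\sum_{n\geqslant1}
\bigl(\kappa^{\lfloor\alpha n\rfloor}-\kappa^{\lfloor\alpha(n+1)\rfloor}\bigr)
\,e_0P^n .
\]
This belief results from evenly spread past attempts of frequency $\alpha$.

\begin{proposition}\label{pr:closed}
For every $\alpha\in(0,1)$,
\begin{equation}\label{eq:closed}
w(x_\alpha)=\theta\sum_{n\geqslant1}\{\varphi(n)-\varphi(n-1)\}\,
\frac{1-\beta^n}{1-\beta}\,\kappa^{\lfloor\alpha n\rfloor}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{a:eval}. For $\theta=1$ and
$1/(n+1)\leqslant\alpha<1/n$, we have $x_\alpha=e_0P^n$, and
\eqref{eq:closed} reduces to
$\sum_{j=0}^{n-1}\beta^j\{\varphi(n)-\varphi(j)\}$. When $K=1$, this is the
index of \citet{nmpg26} at their breakpoint $z_{n-1}$.

\section{Necessity of the assumptions}\label{s:converse}

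\subsection{The intervention matrix}

One might expect Corollary~\ref{co:hidden} to extend to other beneficial
interventions, such as an improvement by one level. It does not. In the
\emph{$Q$-model}, an attempt moves the level according to a stochastic matrix
$Q$, and nothing is observed. An \emph{instance} specifies a deterministic
initial belief, monotone matrices $P_t$, nondecreasing losses $\gamma_t$,
costs, and contact rules. Write $\one$ for the all-ones column vector.

\begin{theorem}\label{th:converse}
Fix $K\geqslant1$ and $(\sqrt5-1)/2<\beta<1$. Every instance of the $Q$-model
is indexable if and only if
\begin{equation}\label{eq:Q}
Q=\theta\,\one e_0+(1-\theta)I\qquad\text{for some }\theta\in[0,1].
\end{equation}
For every other $Q$, some three-period instance is not indexable.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{co:hidden} with i.i.d.\ outcomes. For necessity,
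suppose that all three-period instances are indexable.

\emph{Step 1: a matrix inequality.} We claim that, componentwise,
\begin{equation}\label{eq:comm}
(QB-BQ)\,C\,(I-Q)\gamma\geqslant0
\end{equation}
for all monotone stochastic $B,C$ and all nondecreasing $\gamma\geqslant0$.
Take $P_0=B$, $P_1=C$, and $\gamma_2=\gamma$, with all other losses zero.
Require $A_0+A_1=1$ and forbid attempts after period $2$. The feasible sets of
attempt times are $\{0\},\{1\},\{0,2\},\{1,2\}$. Their discounted losses are
\[
J_0=\beta^2xQBC\gamma,\quad J_1=\beta^2xBQC\gamma,\quad
J_{02}=\beta^2xQBCQ\gamma,\quad J_{12}=\beta^2xBQCQ\gamma .
\]
If \eqref{eq:comm} fails, some point mass $x$ gives
\[
\eta\triangleq J_{02}+J_1-J_0-J_{12}
=-\beta^2x(QB-BQ)C(I-Q)\gamma>0 .
\]
Set $c_1=0$, and choose $c_0,c_2$ so that
$J_0+c_0=J_{12}+\beta^2c_2=J_1-\eta/2$. At $\lambda=0$, the schedules $\{0\}$
and $\{1,2\}$ then have total cost $J_1-\eta/2$, and the other two have total
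cost $J_1$. The two optimal schedules have work $1$ and $\beta+\beta^2>1$,
respectively. So $\{1,2\}$ is uniquely optimal for small $\lambda<0$, and
$\{0\}$ is uniquely optimal for small $\lambda>0$. Raising the price switches
the first action from passive to active, which contradicts indexability.

\emph{Step 2: removing the last factors.} The matrix $I$ has the form
\eqref{eq:Q}, so assume $Q\neq I$. Let $u_n$ be the indicator vector of
$\{n,\ldots,K\}$. As $\one,u_1,\ldots,u_K$ form a basis, $v=(I-Q)u_h\neq0$ for
some $h\geqslant1$. The entries of $v$ are nonpositive below $h$ and
nonnegative from $h$ on. Hence $v(i)<v(j)$ for some $i<h\leqslant j$. Given
$n\geqslant1$, let $C$ send the levels below $n$ to $i$ and the others to $j$.
Then $C$ is monotone and $Cv=v(i)\one+\{v(j)-v(i)\}u_n$. Since
$(QB-BQ)\one=0$, inequality \eqref{eq:comm} with $\gamma=u_h$ gives
\begin{equation}\label{eq:comm2}
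QBu_n\geqslant BQu_n\qquad\text{for all monotone $B$ and }
1\leqslant n\leqslant K .
\end{equation}

\emph{Step 3: identifying $Q$.} Let $B$ send every level to $i<K$, and take
$n=i+1$. Then \eqref{eq:comm2} gives $(Qu_{i+1})(i)=0$, so $Q$ never raises the
level. Next, for $i,j\geqslant1$, let $B$ send the levels below $i$ to $0$ and
the others to $j$. Then $Bu_1=u_i$, and component $i$ of \eqref{eq:comm2} with
$n=1$ gives
\[
Q(i,i)\geqslant1-Q(j,0)\geqslant Q(j,j).
\]
Since $i,j\geqslant1$ are arbitrary, all these quantities have a common value
$1-\theta$. This is \eqref{eq:Q}.
\end{proof}

\begin{remark}[Monotone dynamics]
The construction in Step~1 also shows that monotonicity cannot be dropped. Take
the two-state matrix $P$ with $\rho<0$, let $B=C=P$ and $\gamma=(0,r)^\top$,
and let $Q$ satisfy \eqref{eq:Q} with $\theta>0$. Then
\[
\eta=-\beta^2\theta^2(e_0P^2\gamma-e_0P\gamma)=-\beta^2\theta^2rp\rho>0,
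\]
and the resulting problem is not indexable.
\end{remark}

\subsection{The information structure}

Corollary~\ref{co:hidden} allows hidden outcomes and
Corollary~\ref{co:monitor} allows monitoring. They cannot be combined in
general.

\begin{proposition}\label{pr:example}
There is a two-level monitored model with TP2 matrices, hidden i.i.d.\
outcomes, and no costs or contact rules, that is not indexable.
\end{proposition}

\begin{proof}
Let $\beta=0.9$, $\theta=1/2$, and $P_t=I$, and start at level $1$. The only
loss is $2/\beta^2$, for being at level $1$ in period $2$. The only informative
signal comes at the end of period $0$, and it reports the level correctly with
probability $0.7$.

Let $\lambda>0$, so that attempts after period $2$ are useless. If level $1$
has probability $z$ at the start of period $1$, the least remaining cost,
discounted to time $0$, is
\[
V(z)=\min\{2z,\ z+0.81\lambda,\ z/2+1.71\lambda\}.
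\]
Passivity in period $0$ leaves $z=1$. Activation gives $z=0.3$ or $z=0.7$ with
equal probability. For $0.45\leqslant\lambda\leqslant0.55$, we have
$V(1)=0.5+1.71\lambda$, $V(0.3)=0.6$, and $V(0.7)=0.7+0.81\lambda$. Hence
\[
d(\lambda)=V(1)-\lambda-\tfrac12V(0.3)-\tfrac12V(0.7)=0.305\lambda-0.15 .
\]
Thus $d(0.45)<0<d(0.55)$, contrary to indexability.
\end{proof}

\section{Conclusions}\label{s:concl}

Discounted indexability of adherence outreach requires neither two states, nor
constant parameters, nor reliable contact. It holds whenever attempts are
all-or-nothing, a more recent success is never worse, and outcomes and
information depend on past attempts only through their number. For
$\beta>(\sqrt5-1)/2$, no other intervention matrix gives the same guarantee.

Our results concern the single-patient discounted problem. We have not extended
the average-criterion theorem of \citet{nmpg26}, and we give no optimality
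bound for the multi-patient index policy. Under minimum-frequency rules, more
than $M$ patients can have index $+\infty$ at once, so joint feasibility also
needs separate treatment.

\appendix

\section{Proof for Section~\ref{s:check} (Monitoring)}\label{a:monitor}

\begin{proof}[Proof of Corollary~\ref{co:monitor}]
We couple the filters started at all possible reset times and reveal all their
signals to the controller.

\emph{Step 1: a monotone random filter.} For a belief $z$ and $u\in(0,1)$, let
$o_t(z,u)$ be the $u$-quantile of the signal law $zP_tO_t$. Let $\phi_t(z,u)$
be the corresponding posterior, whose $i$th entry is proportional to
$(zP_t)_i\,O_t(i,o_t(z,u))$. We recall the standard argument
\citep{lovejoy87} that $\phi_t(\cdot,u)$ preserves $\preceq$. If
$z\preceq z'$, the Cauchy--Binet formula gives $zP_t\preceq z'P_t$ and
$zP_tO_t\preceq z'P_tO_t$. Since $\preceq$ implies stochastic dominance, the
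two quantiles satisfy $o\leqslant o'$. For $i<j$, multiplying
\[
(zP_t)_i(z'P_t)_j\geqslant(zP_t)_j(z'P_t)_i
\quad\text{and}\quad
O_t(i,o)O_t(j,o')\geqslant O_t(j,o)O_t(i,o')
\]
gives $\phi_t(z,u)\preceq\phi_t(z',u)$.

\emph{Step 2: an auxiliary model.} Let $U_0,U_1,\ldots$ be i.i.d.\ uniform
variables, independent of the data. Define copies of the filter by
\[
X_0^{-1}=x,\qquad X_s^s=e_0\quad(s\geqslant0),\qquad
X_{t+1}^s=\phi_t(X_t^s,U_t).
\]
Every belief dominates $e_0$, so Step~1 gives
$X_t^{-1}\succeq X_t^0\succeq\cdots\succeq X_t^t$. Thus
$\ell_t(s)=X_t^s\gamma_t$ satisfies \eqref{eq:mono}. Enlarge $\cF_{t,k}$ by the
finitely many signals that the copies generate before period $t$. The result is
an instance of (D1)--(D4).

\emph{Step 3: the two models have the same $L^0$ and $L^1$.} Outcomes are
confirmed, so the controller knows $\sigma_t$ at the end of period $t$. A
monitored policy can therefore be run in the auxiliary model by feeding it the
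signal of copy $\sigma_t$. Given the data and the past, this signal has the
correct law. By induction, $X_t^{\sigma_t}$ is the conditional law of the
post-action level given the data and the signals fed so far. Reward, work, and
feasibility are thus preserved.

Conversely, a monitored controller can simulate the auxiliary model. On
receiving signal $o$ from the post-action belief $z$, it draws $U_t$ uniformly
from $\{u:o_t(z,u)=o\}$. It can do so because $z,P_t,O_t$ are known by then.
Conditionally on the data and on all earlier signals and draws, $U_t$ is
uniform on $(0,1)$. Hence the $U_t$ are i.i.d.\ and independent of the data.
The controller can compute every copy, and its actual post-action belief is
$X_t^{\sigma_t}$. So every auxiliary policy is matched by a randomized
monitored policy with the same first action. As randomization brings no gain,
the values agree.

Theorem~\ref{th:main} now gives the index at time $0$. At a later history, the
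likelihood of the observed signals is constant on the known cell of
$\cF_{t,k}$, so the signals do not change the conditional law of the data. The
continuation is therefore again a monitored model, started from the current
belief. This proves indexability.

Finally, to compare $x\preceq\tilde x$, add a copy started at $\tilde x$ to the
auxiliary information. Step~3 applies to either initial belief, and the two
auxiliary models differ only in that
$\tilde\ell_t(-1)\geqslant\ell_t(-1)$. Apply Theorem~\ref{th:main}(b).
\end{proof}

\section{Proofs for Section~\ref{s:eval} (Evaluation of the index)}
\label{a:eval}

\begin{proof}[Proof of Proposition~\ref{pr:cut}]
Let $w_T$ be the index when all losses from period $T$ on are set to zero.
Theorem~\ref{th:verif}(c) gives
$|w-w_T|\leqslant H\beta^T\leqslant\varepsilon/2$, and \eqref{eq:maxmin} gives
$|w_T|\leqslant H$. In the truncated problem, the optimal contribution of
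periods $t\geqslant T$ does not depend on earlier actions, so we may discard
these periods.

Policies are deterministic sequences. Use one vertex for each variable
$y_{t,k}$ with $0\leqslant t<T$ and $1\leqslant k\leqslant t+1$. For
$t\geqslant-1$, identify $y_{t,0}=1$ with the source, and $y_{t,k}=0$ for
$k>t+1$ with the sink. A binary array encodes a count process iff
\[
y_{t,k+1}\leqslant y_{t-1,k}\leqslant y_{t,k},
\qquad 0\leqslant t<T,\ k\geqslant0 .
\]
Place the variables equal to $1$ on the source side of a cut. An arc of
capacity $b\geqslant0$ from $y$ to $y'$ then contributes $by(1-y')$. Arcs of
infinite capacity enforce the displayed inequalities. By \eqref{eq:cut}, the
expected discounted loss is a constant plus a sum of arc terms. The price term
is linear in the array, so up to a constant it is represented by source and
sink arcs. A minimum cut therefore solves the truncated $\lambda$-price
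problem.

If the cut has $y_{0,1}=1$, then $w_T\geqslant\lambda$, and otherwise
$w_T\leqslant\lambda$. Bisection on $[-H,H]$ locates $w_T$ to within
$\varepsilon/2$ in the stated number of steps.

The $\mu_{s,t}$ require $O(T^2)$ matrix--vector products. For
$0\leqslant i\leqslant s$ and $i<j\leqslant t+1$, the arc from $y_{s-1,i}$ to
$y_{t,j}$ has capacity
$\beta^t\mu_{s,t}\,\theta^{1\{i>0\}}(1-\theta)^{j-i-1}\theta$. The terms with
$j>t+1$ combine into a sink arc of capacity
$\beta^t\mu_{s,t}\,\theta^{1\{i>0\}}(1-\theta)^{t+1-i}$. There are $O(T^4)$
arcs in all.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:closed}]
Let $\Lambda$ be the right side of \eqref{eq:closed}. Put
$k_n=\lfloor\alpha n\rfloor$ and $\delta_n=\varphi(n)-\varphi(n-1)$. By
\eqref{eq:mono}, $\delta_n\geqslant0$ and $\sum_n\delta_n\leqslant\bar\ell$.

First let $\alpha$ be irrational. For $t\in\mathbb Z$, define
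\[
a_t=\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor,\qquad
a'_t=\lceil\alpha t\rceil-\lceil\alpha(t-1)\rceil .
\]
These sequences agree for $t<0$, while $a_0=1$ and $a'_0=0$. In either one,
every window of length $n$ contains $k_n$ or $k_n+1$ attempts. Moreover,
$\sum_{t=-n+1}^{-1}a_t=k_n$. After the past $(a_t)_{t<0}$, the last success
therefore occurred in period $-n$ with probability
$\kappa^{k_n}-\kappa^{k_{n+1}}$, so the belief at time $0$ is $x_\alpha$.

Append any schedule $(A_t)_{t\geqslant0}$ to this past, and let $W_{t,n}$ count
the attempts in periods $t-n+1,\ldots,t$. All of them fail with probability
$\kappa^{W_{t,n}}$, so the expected loss in period $t$ is
$\varphi(0)+\sum_{n\geqslant1}\delta_n\kappa^{W_{t,n}}$. Convexity of
$W\mapsto\kappa^W$ on the nonnegative integers gives
\begin{equation}\label{eq:tangent}
\kappa^{W_{t,n}}\geqslant\kappa^{k_n}-\theta\kappa^{k_n}(W_{t,n}-k_n),
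\end{equation}
with equality when $W_{t,n}\in\{k_n,k_n+1\}$.

Multiply \eqref{eq:tangent} by $\beta^t\delta_n$ and sum over $t\geqslant0$ and
$n\geqslant1$. The sums converge absolutely because
$|W_{t,n}-k_n|\leqslant t+2$. An attempt in period $u\geqslant0$ is counted in
$W_{t,n}$ for $u\leqslant t<u+n$. Its coefficient on the right side is
therefore
\[
-\theta\sum_{n\geqslant1}\delta_n\kappa^{k_n}\sum_{t=u}^{u+n-1}\beta^t
=-\beta^u\Lambda .
\]
Hence $-F(S)+\Lambda G(S)$ is bounded below by a constant independent of $S$,
and both $(a_t)_{t\geqslant0}$ and $(a'_t)_{t\geqslant0}$ attain this bound.
Both first actions are optimal at price $\Lambda$, so $w(x_\alpha)=\Lambda$ by
Theorem~\ref{th:main}.

For rational $\alpha$, let irrational $\alpha'$ decrease to $\alpha$. Then
$\lfloor\alpha'n\rfloor\to\lfloor\alpha n\rfloor$ for each $n$. By dominated
convergence, $x_{\alpha'}\to x_\alpha$ and the right side of \eqref{eq:closed}
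converges to $\Lambda$. Continuity of $w$ (Corollary~\ref{co:hidden})
completes the proof.
\end{proof}

\end{document}
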